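# Delayed Proximal Gradient Methods with Irregular Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the distributed delayed proximal gradient method (D2P) when clients refresh their parameters at random times. For bounded delays, its learning rate must shrink with the delay $\tau$ times the total smoothness $L=\sum_iL_i$ of the $m$ clients. We show that much larger learning rates are safe if clients refresh independently and a client's chance of refreshing never rises while it waits.

For convex losses, full updates and no latency, the unmodified method converges whenever $\gamma(L+\max_i\tau_iL_i)<1$, where client $i$ refreshes with probability at least $1/(1+\tau_i)$ per iteration. The probabilities may otherwise be unknown and adversarial. This range is tight within a factor of three, and under quadratic growth the remaining cost of waiting is additive.

We extend the result to random blocks and bounded latency when the refresh rates are comparable. For nonconvex losses and equal, constant rates and smoothness constants, the delay term drops from $\tau L$ to $\tau L/\sqrt m$, which is also the right order.

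## 1 Introduction

Parameter servers let machines compute with outdated parameters so that they need not wait for each other. We ask when this saves time on problems of the form

$$\text{minimize } F(x):=f(x)+h(x),\qquad f=\sum_{i=1}^m f_i,\quad x\in\mathbb R^p. \tag{1}$$

Client $i$ holds the smooth loss $f_i$, with Lipschitz constant $L_i$. The penalty $h$ is closed, proper, convex and block separable.

Li, Andersen and Smola [9] introduced D2P for this problem. With delays of at most $\tau$, they showed convergence for learning rates below $1/((1+\tau)L)$. Their experiments show a clear gain from delay. Their theorem cannot explain it, since $1+\tau$ delayed steps cover only the distance of one synchronous step. For arbitrary bounded delays the order of their bound cannot be improved.

We show that variability between machines can remove most of this loss. We split the delay into *latency*, the age of a parameter copy on arrival, and *waiting*, the time since it arrived. Latency is arbitrary up to a bound $d$ and is paid in full. Waiting is random, with mean at most $\tau_i\le\tau$, and we require that being late never makes a client more likely to refresh. The following learning rates are then safe, up to constants.

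| Setting | $1/\gamma$ | Waiting term for equal clients |
|---|---|---|
| Bounded delay [9] | $(1+\tau)L$ | $\tau L$ |
| Convex, one block, $d=0$, any rates | $L+\max_i\tau_iL_i$ | $\tau L/m$ |
| Convex, random blocks, rates within a factor $\rho$ | $\rho(1+d)L+(1+\tau)\max_iL_i$ | $\tau L/m$ |
| Nonconvex, random blocks, constant rates | $(1+d)L+S+N$ | $\tau L/\sqrt m$ |

The last two rows assume that the latency is at most of the order of the time between refreshes. In the last row,

$$S=\min_{\theta}\sum_iL_i|\tau_i-\theta|,\qquad N=\Big(\sum_i\tau_i^2L_i^2\Big)^{1/2}. \tag{2}$$

In the second row each client pays for its own waiting with its own share of the curvature. With equal clients and condition number $\kappa=L/\mu$, the iteration count falls from $\tau\kappa$ to $\kappa(1+\tau/m)+\tau$, up to logarithms. Waiting of up to $\min\{m,\kappa\}$ iterations is therefore essentially free. This needs no sparsity, no similarity between clients and no change to the algorithm. The same proof covers the stochastic average gradient method (SAG) with a proximal term and nonuniform sampling.

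## 2 Related Work

With one block, D2P is the proximal incremental aggregated gradient method. Its complexity under bounded delays is of order $\tau\kappa$ [17, 7]. Delay-adaptive [19] and delay-tolerant [11] variants need no delay bound, but their guarantees still slow down in proportion to the delays. Waiting for all clients and accelerating gives $\tau\sqrt\kappa$ up to logarithms. Asynchronous coordinate methods tolerate more delay when the blocks are weakly coupled [2, 16], which we do not assume.

The closest work is SAG [15], which refreshes one uniformly chosen component per step. Its analysis treats $h=0$ and a step size of $1/16$ of the inverse component smoothness. Proximal and nonuniform versions are suggested there without proof. Larger steps for the smooth uniform case appear in [13]. The analysis in [6] allows a proximal term, with steps that shrink as $m$ grows.

Unbiased estimators [5, 1] give fast rates when the sampling law is known, and [8] treats distributed data with memoryless delays in this way. The observation that memoryless delays act like momentum is from [12]. Our energy functions resemble those used for materials with fading memory [3]. The progress function $\phi$ in the appendix is standard in coordinate descent [2], and our acceleration follows the Catalyst scheme [10].

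Our setting differs in that the server neither chooses nor knows the refresh probabilities, which may depend on the data and on the iterates. To our knowledge, the best earlier guarantees in this setting are those for arbitrary delays.

## 3 Delayed Proximal Optimization with Irregular Clients

### 3.1 Proximal Block Steps

The coordinates are divided into $B$ blocks. We use the Euclidean metric, which covers any fixed block diagonal metric after a change of variables. For a learning rate $\gamma>0$, the step proposed by a gradient estimate $v$ is

$$\pi(x,v)=\operatorname*{argmin}_{s}\ \langle v,s\rangle+h(x+s)+\frac{\|s\|^2}{2\gamma}.$$

A point $x$ is stationary if and only if $\pi(x,\nabla f(x))=0$. We take the smoothness condition of [9] on all of $\mathbb R^p$.

**Assumption 1 (Block Lipschitz Continuity)** *There are constants $L_i>0$ such that $\|\nabla_bf_i(x)-\nabla_bf_i(y)\|\le L_i\|x-y\|$ for every block $b$, whenever $x$ and $y$ differ in a single block.*

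This assumption is in force throughout. We also assume $x_0\in\operatorname{dom}h$ and $F^*=\inf F>-\infty$, and we write $\Delta=F(x_0)-F^*$.

### 3.2 Latency and Waiting

Client $i$ keeps a local copy $z_i(t)$ of the parameters. Put $z_i(-1)=x_0$, and $x_t=x_0$ for $t<0$. Iteration $t\ge0$ has three stages.

1. Knowing the past, the environment chooses for each client a probability $q_i(t)$ and an offered copy $\hat x_i(t)\in\{x_t,\dots,x_{t-d}\}$.
2. Independently of the others, client $i$ *pulls* with probability $q_i(t)$ and sets $z_i(t)=\hat x_i(t)$. Otherwise $z_i(t)=z_i(t-1)$.
3. A block $b_t$ is drawn uniformly. The clients send their gradients on this block, and the server sets

$$x_{t+1}=x_t+\delta_t,\qquad \delta_t=\text{block } b_t \text{ of } \pi(x_t,v_t),\qquad v_t=\sum_i\nabla f_i(z_i(t)). \tag{3}$$

This is D2P with a random block order.

**Assumption 2 (Irregular Clients)** *We have $q_i(t)\ge1/(1+\tau_i)$ at all times. If client $i$ does not pull at time $t$, then $q_i(t+1)\le q_i(t)$.*

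A client may slow down at any moment and may take any admissible speed after a pull. Geometric waiting times and their finite mixtures are examples. The mean waiting delay is at most $\tau_i$, but the delay itself is unbounded. We write $n=1+\max_i\tau_i$.

### 3.3 Convergence Analysis

In the convex results we assume that the set $X^*$ of minimizers is nonempty. We say that $F$ has *quadratic growth* $\mu$ if $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for all $x$. All proofs are in the appendix.

**Theorem 3** *Let the $f_i$ be convex, $B=1$ and $d=0$, and let Assumption 2 hold. Suppose that for some $\eta\in(0,1)$*

$$\gamma\big(L+\max_i\tau_iL_i\big)\le1-\eta. \tag{4}$$

*Then $x_t$ converges almost surely to a minimizer, and*

$$\frac1T\sum_{t=1}^T\mathbb E[F(x_t)-F^*]\le\frac1T\Big(\frac{\operatorname{dist}(x_0,X^*)^2}{2\gamma}+\frac{n^2\Delta}{\eta}\Big).$$

*Under quadratic growth, with $C=\frac1{\gamma\mu}+\frac{3n}\eta$,*

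$$\mathbb E[F(x_t)-F^*]\le 2C\Delta\,(1+1/C)^{-t}.$$

**Corollary 4 (SAG)** *Suppose instead that exactly one client pulls in each iteration, client $i$ with a fixed probability $q_i>0$. Then Theorem 3 holds with $n=1/\min_iq_i$ and with (4) replaced by $\gamma\max_iL_i/q_i\le1-\eta$.*

For an average of $\bar L$-smooth convex functions and uniform sampling, proximal SAG thus converges for every $\gamma<1/\bar L$.

The server can also accelerate without learning the probabilities. It only needs to see which clients have pulled.

**Corollary 5 (Acceleration)** *In the setting of Theorem 3, let $F$ be $\mu$-strongly convex and $\gamma=1/(2L+2\max_i\tau_iL_i)$. A server that knows $\gamma$, $\mu$ and $n$ can restart D2P on regularized problems so as to reach $\mathbb E\|x-x^*\|^2\le\epsilon\|x_0-x^*\|^2$ in an expected*

$$\tilde O\big(n+\sqrt{n/(\gamma\mu)}\big)$$

*iterations. Here $\tilde O$ hides logarithms of $m$, $n$, $1/(\gamma\mu)$ and $1/\epsilon$.*

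For $L_i=L/m$ and $\tau_i=\tau\ge m$ this is $\tilde O(\tau+\tau\sqrt{\kappa/m})$. Clients at the slowest allowed rate make $\tilde O(m+\sqrt{m\kappa})$ pulls in that time. Up to logarithms, this matches the high-dimensional lower bound of [18] for methods that choose their own components.

We now allow blocks and latency.

**Theorem 6** *Let the $f_i$ be convex and let Assumption 2 hold with $q_i(t)\le\rho/n\le1/(2+2d)$. Suppose*

$$\gamma\le\frac1{32\rho(1+d)L+16n\max_iL_i}.$$

*Then $x_t$ converges almost surely to a minimizer. Under quadratic growth, with $C=\frac B{\gamma\mu}+2B+10n$,*

$$\mathbb E[F(x_t)-F^*]\le C\Delta\,(1-1/C)^t.$$

Take equal $L_i$, bounded $\rho$ and $d$, and $\kappa\ge1$. For $n\le\min\{m,B\kappa\}$, the largest admissible $\gamma$ gives $C=O(B\kappa)$. This is the rate of randomized block descent without delay [14].

**Theorem 7** *Let the $f_i$ be possibly nonconvex. Suppose that $q_i(t)=q_i=1/(1+\tau_i)$ for all $t$, and that $dq_i\le1$. If*

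$$\gamma\le\frac1{6\Lambda},\qquad\Lambda=(1+d)L+S+N,$$

*then $\sum_t\mathbb E\|\pi(x_t,\nabla f(x_t))\|^2<\infty$. Almost surely, every limit point of $x_t$ is stationary.*

Only the spread $S$ of the mean delays is paid in full. Their common part is paid through the $\ell_2$ norm $N$. Theorem 7 enlarges the range of learning rates, but does not assert a better worst-case rate at the iterates. With more smoothness we obtain a rate at averaged points.

**Corollary 8** *In Theorem 7, let $h=0$, $d=0$ and $\tau_i=\tau$, and let $f$ have a $\beta$-Lipschitz Hessian. Put $\bar x_{-1}=x_0$, $\bar x_t=(\tau\bar x_{t-1}+x_t)/(1+\tau)$ and $V=\Delta+\frac{\tau\gamma}{2B}\|\nabla f(x_0)\|^2$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|\le3\sqrt{\frac{BV}{\gamma T}}+\frac{4\beta n^2\gamma V}{T}.$$

## 4 Examples of Divergence

We now show that the waiting terms are needed. All examples have $p=B=1$, $d=0$, $x_0=1$ and a strongly convex quadratic $F$. *Divergence* means $\sup_t\mathbb Ex_t^2=\infty$.

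**Proposition 9** *There is an example on which D2P diverges in each of the following cases.*

- *(a) The losses are convex, Assumption 2 holds, and either $\gamma L>2$ or $\gamma(\tau_j+\frac12)L_j>1$ for some $j$.*
- *(b) The losses are convex and all clients pull at rate $1/(1+\tau)$, but a barrier also forces everyone to pull every $P=\lfloor\tau/10\rfloor$ iterations, and $\gamma LP\ge3$.*
- *(c) The losses may be nonconvex, the rates are constant with all $\tau_i>0$, and $\gamma S>1$.*
- *(d) The losses may be nonconvex, the rates are constant with $\tau_i=\tau>0$, $m$ is even, $L_i=L/m$, and $\gamma N>\sqrt2$.*

By (a), condition (4) is tight within a factor of three. The constant multiplying $\max_i\tau_iL_i$ cannot be reduced.

By (b), the monotonicity in Assumption 2 cannot be dropped. Adding barriers, which only refreshes the copies more often, can make a convergent system diverge.

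Parts (c) and (d) account for the two waiting terms of Theorem 7, the second for equal clients.

## 5 Conclusion

The size of a delay does not determine its cost. Clients that refresh together force a learning rate of order $1/(\tau L)$. Equal clients that refresh independently and without memory reduce the delay term by a factor of $m$ for convex losses and $\sqrt m$ for nonconvex losses. This gives the preference for asynchrony in [9] a quantitative basis.

Our results concern exact gradients and a fixed metric, and they do not reduce the cost of latency. We do not know whether the factor $\rho$ in Theorem 6 is necessary.

## A Proofs

### A.1 Notation and Basic Inequalities

We write $\mathbb E_t$ for expectation given everything before the pulls of iteration $t$, and $\mathbb E_b$ for the average over $b_t$ alone. Let $\chi_i$ indicate a pull by client $i$. The argument $t$ is often omitted.

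Put $(a,a')=\langle a,a'\rangle/B$ and $|a|^2=(a,a)$. With $\pi_t=\pi(x_t,v_t)$, we have $\mathbb E_b\langle a,\delta_t\rangle=(a,\pi_t)$ and $\mathbb E_b\|\delta_t\|^2=|\pi_t|^2$.

Let $\mathcal D_i(x,z)=f_i(x)-f_i(z)-\langle\nabla f_i(z),x-z\rangle$. The linearization errors before and after the pulls are

$$D_i(t)=\mathcal D_i(x_t,z_i(t-1)),\qquad A_i(t)=\mathcal D_i(x_t,z_i(t)).$$

Define

$$e_i=\nabla f_i(x_t)-\nabla f_i(z_i(t-1)),\qquad c_i=\nabla f_i(x_t)-\nabla f_i(\hat x_i).$$

The gradient error after the pulls and the change in the aggregate are

$$e_i^+=(1-\chi_i)e_i+\chi_ic_i,\qquad u=v_t-v_{t-1}=\sum_i\chi_i(e_i-c_i).$$

The server's model $F_t(y)=F(y)-\sum_i\mathcal D_i(y,z_i(t))$ equals $h(y)+\langle v_t,y\rangle$ plus a constant. For convex losses, $F_t\le F$. Optimality of $\pi_t$ gives, for all $y$,

$$F_t(x_t+\pi_t)+\frac{\|\pi_t\|^2+\|x_t+\pi_t-y\|^2}{2\gamma}\le F_t(y)+\frac{\|x_t-y\|^2}{2\gamma}. \tag{5}$$

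Finally let

$$\phi(x,v)=\frac1B\max_s\Big\{h(x)-h(x+s)-\langle v,s\rangle-\frac{\|s\|^2}{2\gamma}\Big\},$$

and put $\phi_t=\phi(x_t,v_t)$, so that $\phi_{-1}=\phi_0$. By separability,

$$\mathbb E_bF_t(x_{t+1})=F_t(x_t)-\phi_t-\frac{|\pi_t|^2}{2\gamma}. \tag{6}$$

Block smoothness gives

$$\mathbb E_bD_i(t+1)\le A_i+(e_i^+,\pi_t)+\tfrac{L_i}2|\pi_t|^2. \tag{7}$$

Adding these at $t=0$ shows that $\phi_0\le\Delta$ whenever $\gamma L\le1$.

**Lemma 10**

- *(i) If $f_i$ is convex, then $|e_i|^2\le2L_iD_i$.*
- *(ii) If $x$ and $y$ are joined by single-block moves of total length $Y$, then $|\nabla f_i(x)-\nabla f_i(y)|\le L_iY$ and $\mathcal D_i(x,y)\le L_iY^2/2$.*
- *(iii) $|\pi_t|^2/(2\gamma)\le\phi_t\le\phi_{t-1}-(u,\pi_t)$.*
- *(iv) If $\mathbb E_t\xi=0$, then $\mathbb E_t(\xi,\pi_t)\le\gamma\big(\mathbb E_t|\xi|^2\ \mathbb E_t|u-\mathbb E_tu|^2\big)^{1/2}$.*

*Proof.* (i) The function $\mathcal D_i(\cdot,z)$ is nonnegative and $L_i$-smooth in each block. Each block of its gradient therefore has squared norm at most $2L_i$ times its value. Average over the blocks.

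(ii) After a path of length $s$, each block of the gradient has changed by at most $L_is$. This gives the first bound. Integration along the path gives the second.

(iii) Consider one block. Let $\psi$ be its part of $h+\langle v,\cdot\rangle$, and let $s$ be its part of $\pi(x,v)$. Then $-s/\gamma\in\partial\psi(x+s)$. The subgradient inequality shows that the contribution of this block to $B\phi$ is at least $\|s\|^2/(2\gamma)$ at $x$, and at most $\|s\|^2/(2\gamma)$ at $x+s$.

This proves the lower bound, and also $\phi(x_t,v_{t-1})\le\phi_{t-1}$. Substituting $\pi_t$ in the maximum that defines $\phi(x_t,v_{t-1})$ gives $\phi(x_t,v_{t-1})\ge\phi_t+(u,\pi_t)$.

(iv) The vector $\pi(x_t,v_{t-1}+\mathbb E_tu)$ is fixed before the pulls and lies within $\gamma\|u-\mathbb E_tu\|$ of $\pi_t$. Subtract it from $\pi_t$ and apply Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 3 and Corollary 4

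**An energy that decreases.** Put

$$K_t=\frac{\|\delta_t\|^2}{2\gamma},\qquad \mathcal E_t=K_t+\sum_iq_i(t)A_i(t).$$

Then $\mathcal E_0=K_0\le\phi_0\le\Delta$. Let $t\ge1$. The proximal map is nonexpansive, so $\|\delta_t\|\le\|\delta_{t-1}-\gamma u\|$. Since $c_i=0$,

$$\mathbb E_tK_t\le K_{t-1}-\sum_iq_i\langle e_i,\delta_{t-1}\rangle+\frac\gamma2\mathbb E_t\|u\|^2.$$

The vector $e_i$ is the gradient at $x_t$ of the convex function $\mathcal D_i(\cdot,z_i(t-1))$. Hence

$$\langle e_i,\delta_{t-1}\rangle\ge D_i(t)-A_i(t-1).$$

A pull at time $t-1$ makes $A_i(t-1)=0$. Assumption 2 therefore gives $q_i(t)A_i(t-1)\le q_i(t-1)A_i(t-1)$. Also $\mathbb E_tA_i(t)=(1-q_i)D_i$. Together these yield

$$\mathbb E_t\mathcal E_t\le\mathcal E_{t-1}-\sum_iq_i^2D_i+\frac\gamma2\mathbb E_t\|u\|^2.$$

By independence, Cauchy–Schwarz, Lemma 10(i) and $1-q_i\le\tau_iq_i$,

$$\mathbb E_t\|u\|^2=\Big\|\sum_iq_ie_i\Big\|^2+\sum_iq_i(1-q_i)\|e_i\|^2\le2\sum_i(L+\tau_iL_i)q_i^2D_i. \tag{8}$$

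Condition (4) now gives

$$\mathbb E_t\mathcal E_t\le\mathcal E_{t-1}-\eta\sum_iq_i^2D_i(t). \tag{9}$$

Since $q_i\ge1/n$, the linearization error of the entire run satisfies

$$\sum_{t\ge1}\sum_i\mathbb ED_i(t)\le n^2\Delta/\eta.$$

**Convergence.** Use (5) at time $t-1$ with $y=x^*\in X^*$:

$$F(x_t)-F^*+\frac{\|x_t-x^*\|^2}{2\gamma}\le\frac{\|x_{t-1}-x^*\|^2}{2\gamma}+\sum_iD_i(t). \tag{10}$$

Summing proves the averaged bound.

Almost surely the last terms of (10) are summable. Then $F(x_t)\to F^*$, and $\|x_t-x^*\|$ converges for every $x^*\in X^*$. The sequence is bounded and its limit points lie in $X^*$, so it converges.

**Linear rate.** Using (5) at time $t-1$ with $y=x_{t-1}$ gives

$$F_t(x_t)\le F_{t-1}(x_{t-1})-2K_{t-1}+\sum_i\chi_iD_i. \tag{11}$$

Define

$$V_t=\frac{\operatorname{dist}(x_t,X^*)^2}{2\gamma}+n\big(F_t(x_t)-F^*\big)+\frac{3n^2}\eta\mathcal E_t-nK_t.$$

We have $F_t(x_t)=F(x_t)-\sum_iA_i$ and $nq_i\ge1$. With quadratic growth, these give

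$$n(F(x_t)-F^*)\le V_t\le C\big(F(x_t)-F^*+n\mathcal E_t\big).$$

Combine (9), (10) and (11), taking $x^*$ nearest to $x_{t-1}$. The coefficient of $D_i$ is $1+nq_i-3n^2q_i^2\le-nq_i$. Since $A_i\le D_i$,

$$\mathbb E_tV_t\le V_{t-1}-\mathbb E_t\big[F(x_t)-F^*+n\mathcal E_t\big].$$

Thus $(1+1/C)\mathbb EV_t\le\mathbb EV_{t-1}$. Finally $V_0\le(\frac1{\gamma\mu}+\frac{4n^2}\eta)\Delta\le2nC\Delta$, which proves Theorem 3.

**SAG.** Independence was used only in (8). If exactly one client pulls, then

$$\mathbb E_t\|u\|^2=\sum_iq_i\|e_i\|^2\le2\sum_i\frac{L_i}{q_i}\,q_i^2D_i,$$

so (9) holds under the condition of Corollary 4. That condition also gives $\gamma L\le\sum_iq_i=1$. The rest of the proof is unchanged. ∎

### A.3 Proof of Corollary 5

Let $\sigma=\max\{\mu,1/(\gamma n)\}$ and $\alpha=\sqrt{\mu/(2\sigma)}$. For a center $c$, let $P(c)$ be the minimizer of $F+\frac\sigma2\|\cdot-c\|^2$, and let $M(c)$ be the minimum value. The Moreau envelope $M$ is $\sigma$-smooth and $\alpha^2\sigma$-strongly convex, with $\nabla M(c)=\sigma(c-P(c))$.

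To approximate $P(c)$, add the quadratic to $h$. The server holds its parameters at $c$ until everyone has pulled, and then takes one exact proximal gradient step. This leaves a gap of at most $\|c-P(c)\|^2/(2\gamma)$. It waits again until everyone has pulled. The two waits take $O(n\log(m+1))$ iterations in expectation.

Now run $T$ iterations of D2P. Theorem 3 applies with $\eta=1/2$ and $C\le7n$, so the output $\tilde P$ satisfies

$$\mathbb E\|\tilde P-P(c)\|^2\le14n^2\big(1+\tfrac1{7n}\big)^{-T}\|c-P(c)\|^2.$$

Choose $T=O(n\log(2n/\alpha))$ so that the factor on the right is at most $\alpha^4/64$.

Nesterov's method for $M$, started at $x=w=x_0$, is

$$c=\frac{x+\alpha w}{1+\alpha},\qquad x^+=P(c),\qquad w^+=(1-\alpha)w+\alpha c-\frac{c-P(c)}\alpha.$$

It satisfies $\Phi^+\le(1-\alpha)\Phi$ for $\Phi=M(x)-F^*+\frac{\alpha^2\sigma}2\|w-x^*\|^2$ [4, Chapter 4].

The function $\sqrt{M-F^*}$ is $\sqrt{\sigma/2}$-Lipschitz. Replacing $P(c)$ by $\tilde P$ therefore changes $\sqrt{\Phi^+}$ by at most $\sqrt\sigma\|\tilde P-P(c)\|$. Moreover

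$$\|c-P(c)\|\le\|c-x^*\|\le\sqrt{2\Phi/(\alpha^2\sigma)}.$$

By Minkowski's inequality, each outer step multiplies $(\mathbb E\Phi)^{1/2}$ by at most $\sqrt{1-\alpha}+\sqrt2\alpha/8\le1-\alpha/4$. Hence $O(\alpha^{-1}\log(2/(\alpha\epsilon)))$ outer steps suffice. ∎

### A.4 Proof of Theorem 6

Write $\bar q=\rho/n$, $W=\sum_{k=1}^d\|\delta_{t-k}\|$ and $H=\sum_{k=1}^d\|\delta_{t-k}\|^2$. Then

$$\bar qW^2\le H/2,\qquad 2W|\pi_t|\le H+d|\pi_t|^2.$$

By Lemma 10(ii), $|c_i|\le L_iW$, and $A_i\le L_iW^2/2$ if client $i$ pulls.

**The energy.** Set $w_i(0)=2\bar q$. Let $w_i(t+1)=2\bar q$ if client $i$ pulls at time $t$, and $w_i(t+1)=q_i/(1-q_i)$ otherwise. Assumption 2 and $\bar q\le1/2$ give

$$1/n\le q_i(t)\le(1-1/n)w_i(t),\qquad w_i(t)\le2\bar q.$$

In this proof let $\mathcal E_t=\phi_{t-1}+\sum_iw_i(t)D_i(t)$, and write $w_i^+=w_i(t+1)$. By (7) and Lemma 10(iii),

$$\mathbb E_t\mathcal E_{t+1}\le\phi_{t-1}+\mathbb E_t\Big[\sum_iw_i^+A_i+(\xi,\pi_t)+\bar qL|\pi_t|^2\Big],$$

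where

$$\xi=\sum_iw_i^+e_i^+-u=\sum_i\frac{q_i-\chi_i}{1-q_i}e_i+(1+2\bar q)\sum_i\chi_ic_i.$$

We have $\mathbb E_t\sum_iw_i^+A_i\le\sum_iq_iD_i+\bar q^2LW^2$ and $|\mathbb E_t\xi|\le2\bar qLW$.

Let $\Sigma=\sum_iq_i(|e_i|+|c_i|)^2$. In the norm $|\cdot|$, the conditional variances of $\xi$ and $u$ are at most $4\Sigma$ and $\Sigma$. By Lemma 10(iv), the centered part of $\xi$ contributes at most

$$2\gamma\Sigma\le4\gamma\max_iL_i\Big(2\sum_iq_iD_i+\bar qLW^2\Big)\le\frac1{2n}\sum_iq_iD_i+\frac{\bar q^2L}4W^2.$$

Since $(1+\frac1{2n})q_i\le(1-\frac1{2n})w_i$, we obtain

$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-\frac1{2n}\sum_iw_iD_i+\bar qL\big[2H+(1+d)\mathbb E_t|\pi_t|^2\big]. \tag{12}$$

**The model value.** Let $M_t=F_{t-1}(x_t)=F(x_t)-\sum_iD_i$. Then $F_t(x_t)\le M_t+\sum_i\chi_iD_i$, so (6) gives

$$\mathbb E_tM_{t+1}\le M_t+\sum_iw_iD_i-\mathbb E_t\Big[\phi_t+\frac{|\pi_t|^2}{2\gamma}\Big]. \tag{13}$$

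Let $J_t=12\rho L\sum_{k=1}^d(d+1-k)\|\delta_{t-k}\|^2$. Then $J_{t+1}-J_t=12\rho L(d\|\delta_t\|^2-H)$ and $J_t\le6\rho LnH$. Define

$$U_t=M_t-F^*+4n\mathcal E_t+\tfrac12\phi_{t-1}+J_t.$$

It satisfies

$$F(x_t)-F^*\le U_t\le F(x_t)-F^*+5n\mathcal E_t+J_t.$$

Since $16\rho(1+d)L\le1/(2\gamma)$, inequalities (12) and (13) give

$$\mathbb E_tU_{t+1}\le U_t-\sum_iw_iD_i-\tfrac12\phi_{t-1}-\tfrac12\mathbb E_t\phi_t-4\rho LH. \tag{14}$$

**The distance.** For $x^*\in X^*$ put $R_t=B\|x_t-x^*\|^2/(2\gamma)$. By (5),

$$\mathbb E_bR_{t+1}\le R_t-(F(x_t)-F^*)+\sum_iA_i+B\phi_t.$$

Also $\mathbb E_t\sum_iA_i\le n\sum_iw_iD_i+LH/4$. Let $\Theta=2(B+n)$ and $V_t=R_t+\Theta U_t$. Together with (14), these bounds yield

$$\begin{aligned}\mathbb E_tV_{t+1}&\le V_t-(F(x_t)-F^*)-\Theta\big(\tfrac12\mathcal E_t+3\rho LH\big)\\&\le V_t-(F(x_t)-F^*)-\frac\Theta{10n}(5n\mathcal E_t+J_t).\end{aligned}$$

Thus $V_t$ is a nonnegative supermartingale, and $U_t\to0$ almost surely. Consequently $\|x_t-x^*\|$ converges almost surely, simultaneously for a countable dense subset of $X^*$ and hence for all of $X^*$. Convergence of $x_t$ follows as in A.2.

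Under quadratic growth, define $R_t$ by the distance to $X^*$, and take $x^*$ nearest to $x_t$ in each step. Then

$$V_t\le\Big(\frac B{\gamma\mu}+\Theta\Big)(F(x_t)-F^*)+\Theta(5n\mathcal E_t+J_t),$$

so $\mathbb E_tV_{t+1}\le(1-1/C)V_t$. Finally $V_t\ge\Theta(F(x_t)-F^*)$, and $\phi_0\le\Delta$ gives $V_0\le\Theta C\Delta$. ∎

### A.5 Proof of Theorem 7 and Corollary 8

Let $\theta\ge0$ attain the minimum in (2). Put $a_i=e_i-c_i$ and $\zeta_t=u-\mathbb E_tu=\sum_i(\chi_i-q_i)a_i$. Since $1-q_i=q_i\tau_i$,

$$\sum_ie_i^+-\theta u=\sum_ic_i+\sum_iq_i(\tau_i-\theta)a_i-(1+\theta)\zeta_t.$$

Let $W_t$ be as in A.4 and let $Q_t=F(x_t)+\theta\phi_{t-1}$. By (6), (7) and Lemma 10,

$$\begin{aligned}\mathbb E_tQ_{t+1}\le Q_t+\mathbb E_t\Big[&-\Big(\frac1\gamma-\frac L2\Big)|\pi_t|^2+(1+\theta)\gamma|\zeta_t|^2\\&+\Big(LW_t+\sum_iq_i|\tau_i-\theta|\,|a_i|\Big)|\pi_t|\Big].\end{aligned} \tag{15}$$

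Let $r$ be the time of the last pull of client $i$ before $t$, or $0$ if there is none. Put $Y_i(t)=\sum_{s=r-d}^{t-1}\|\delta_s\|$. Both $z_i(t-1)$ and $\hat x_i(t)$ lie on this part of the trajectory. Hence $|a_i|\le L_iY_i$ and $|e_i^+|\le L_iY_i$. Moreover $Y_i(0)=0$ and

$$Y_i(t+1)=\chi_iW_t+(1-\chi_i)Y_i(t)+\|\delta_t\|.$$

Fix $T$, and measure scalar sequences in the norm $(\sum_{t<T}\mathbb EX_t^2)^{1/2}$. Let $\Gamma$ be the norm of $\|\delta_t\|$, which is also that of $|\pi_t|$. The norm of $W_t$ is at most $d\Gamma$. The norm $y_i$ of $Y_i$ therefore satisfies

$$y_i\le\sqrt{q_id^2\Gamma^2+(1-q_i)y_i^2}+\Gamma.$$

This implies $q_iy_i^2\le2y_i\Gamma+q_id^2\Gamma^2$, so $y_i\le(2/q_i+d)\Gamma\le3\Gamma/q_i$.

By independence and Cauchy–Schwarz,

$$(1+\theta)\sum_{t<T}\mathbb E|\zeta_t|^2\le9\Gamma^2\sum_i(\tau_iL_i)(1+\theta)L_i\le9\Gamma^2N(L+N+S)\le9\Lambda^2\Gamma^2. \tag{16}$$

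Summing (15) now gives

$$\Big(\frac1\gamma-\frac L2-dL-3S-9\gamma\Lambda^2\Big)\Gamma^2\le\Delta+\theta\phi_0.$$

For $\gamma\le1/(6\Lambda)$ the bracket is at least $1/(4\gamma)$. Thus $\Gamma^2\le4\gamma(\Delta+\theta\phi_0)$ for every $T$.

Since $|\pi(x_t,\nabla f(x_t))|\le|\pi_t|+\gamma\sum_iL_iY_i$, the series in Theorem 7 is finite. Hence $\pi(x_t,\nabla f(x_t))\to0$ almost surely. Continuity of $x\mapsto\pi(x,\nabla f(x))$ completes the proof of Theorem 7.

For Corollary 8 we have $\theta=\tau$, $\pi_t=-\gamma v_t$ and $\Gamma^2\le4\gamma V$. Let $q=1/n$. Then $\bar x_t=\sum_{k\ge0}q(1-q)^kx_{t-k}$. Let $\bar g_t$ be the same average of the gradients $\nabla f(x_{t-k})$. From $v_t=(1-q)v_{t-1}+q\nabla f(x_t)+\zeta_t$ we get

$$v_t-\bar g_t=\sum_{k=0}^t(1-q)^k\zeta_{t-k}.$$

The $\zeta_t$ are martingale differences, so (16) gives $\sum_{t<T}\mathbb E|v_t-\bar g_t|^2\le\Gamma^2/(4\gamma^2)$. Hence $\sum_{t<T}\mathbb E\|\bar g_t\|^2\le9BV/\gamma$.

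Expand the gradient at $\bar x_t$. The linear terms average to zero, and the mean minimizes the average squared distance. Therefore

$$\|\nabla f(\bar x_t)-\bar g_t\|\le\frac\beta2\sum_kq(1-q)^k\|x_{t-k}-x_t\|^2.$$

The expected sum of the right side over $t<T$ is at most $\frac\beta2\Gamma^2\sum_kq(1-q)^kk^2\le\beta n^2\Gamma^2$. The triangle inequality and Cauchy–Schwarz finish the proof. ∎

### A.6 Proof of Proposition 9

**(a)** If $\gamma L>2$, take $f_i=L_ix^2/2$, $h=0$ and $q_i(t)=1$.

Otherwise let $f_j=L_jx^2/2$ be the only nonzero term of $F$, let $q_j(t)=1/(1+\tau_j)$, and put $a=\gamma L_j$. Between consecutive pulls, $x$ is multiplied by $1-aG$, where the gap $G\ge1$ is geometric. We have

$$\mathbb E(1-aG)^2=1+a(1+\tau_j)\big(a(1+2\tau_j)-2\big)>1.$$

Count time $0$ as a pull. The sequence $\mathbb E[x_t^2\chi_j(t)]$ has generating function $1/(1-\mathbb E[(1-aG)^2z^G])$. This has a pole in $(0,1)$, so the sequence is unbounded.

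**(b)** Take $h=0$ and $f_i=\frac3{\gamma LP}\cdot\frac{L_ix^2}2$, and let $q=1/(1+\tau)$. Before the first barrier, the means $X_t=\mathbb Ex_t$ and $Z_t=\mathbb Ez_i(t)$ satisfy

$$X_{t+1}=X_t-\tfrac3PZ_t,\qquad Z_t=(1-q)Z_{t-1}+qX_t,\qquad X_0=Z_0=1.$$

Since $qP\le0.1$, induction gives $X_t\in[-2,1]$ and $Z_t\in[0.7,1]$ for $t<P$. Hence $X_P\le-1.1$. Each barrier restarts the process, so $\mathbb Ex_{kP}=X_P^k$.

**(c) and (d): a common reduction.** Take $f_i=a_ix^2/2$ with $|a_i|\le L_i$ and $\sum_ia_i=0$, and take $h=\mu x^2/2$. Put $y_i=x_t-z_i(t)$ and $r_i=1-q_i$. The state $(x,y)$ evolves by independent, identically distributed linear maps. At $\mu=0$,

$$\delta=\gamma\sum_ia_iy_i,\qquad y_i^+=(1-\chi_i)(y_i+\delta). \tag{17}$$

It suffices to find an initial $y$ from which second moments grow exponentially under (17). Indeed, the linear operator that updates second moments then has spectral radius above one. By continuity this remains true for small $\mu>0$.

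For such $\mu$, the states reachable in one step from $(1,0)$ are $(x_1,\delta_0\omega)$ with $\omega\in\{0,1\}^m$. Since $x_1\ne0$ and $\delta_0\ne0$, they span $\mathbb R^{m+1}$. Second moments are therefore unbounded from $(1,0)$ too. Each $\mathbb Ez_i(t)^2$ is an average of the values $\mathbb Ex_s^2$ with $s\le t$, so $\mathbb Ex_t^2$ is unbounded.

**(c)** By linear programming duality we can choose the $a_i$ so that $\sum_ia_i\tau_i=S$. The function $\gamma\sum_ia_ir_i/(\lambda-r_i)$ equals $\gamma S>1$ at $\lambda=1$ and tends to zero as $\lambda\to\infty$. It therefore equals one at some $\lambda>1$. Starting from $y_i=r_i/(\lambda-r_i)$, the mean in (17) grows like $\lambda^t$.

**(d)** Let half of the $a_i$ equal $\ell=L/m$ and half equal $-\ell$. Write $q=q_i$ and $r=r_i$, and set

$$X=\mathbb E\delta^2,\qquad Y=\mathbb E\sum_iy_i^2,\qquad Z=\mathbb E\Big[\delta\sum_iy_i\Big],\qquad W=\mathbb E\sum_ia_iy_i^2.$$

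Then (17) gives

$$\begin{aligned}X^+&=r^2X+rq\gamma^2\ell^2(Y+2Z+mX), & Y^+&=r(Y+2Z+mX),\\ Z^+&=r^2(Z+mX)+rq(\gamma W+2X), & W^+&=r(W+2X/\gamma).\end{aligned}$$

Start from $y=a$. Then $X,Y>0$ and $Z=W=0$, and all four quantities stay nonnegative. Dropping the last term of $Z^+$ leaves an irreducible nonnegative recursion that bounds $(X,Y,Z)$ from below.

Apply this recursion to the positive vector

$$X=1,\qquad Z=\frac{mr^2}{1-r^2},\qquad Y=\frac rq(2Z+m).$$

It fixes $Y$ and $Z$. Since $N^2=m\ell^2r^2/q^2$, it strictly increases $X$ when

$$\gamma^2N^2>\frac{r(1+r)^2}{1+r^2}.$$

The right side is at most $2$. By the Perron–Frobenius theorem the spectral radius exceeds one, so the second moments grow exponentially. ∎
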